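# A Behrend-type threshold for dilated Vandermonde systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Multi-scale sparse FFT algorithms solve Vandermonde systems whose knots are obtained by multiplying a known set of $M$ integers by a dilation parameter. A suitable parameter gives a bounded condition number with $\mathcal O(M^2)$ rows. We study how many of these rows can be saved in the worst case. We prove that, for large $M$ and most real dilations, no three knots lie in an arc of length $M^{-2}\exp(c\sqrt{\log M})$. This is optimal up to the constant $c$, even for the best dilation and with three replaced by any larger fixed number. Consequently, with real dilations, the number of rows needed to guarantee a condition number polynomial in $M$ is $M^2\exp(-(\log M)^{1/2+o(1)})$. The same results hold for integer parameters and the discrete Fourier transform of any prime length $N\ge M^9$. The lower bound on the number of rows holds for every length $N\ge M^2$.

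**Keywords** Sparse FFT · Vandermonde matrices · Dilates of integer sets · Sum-difference estimates · Linear hashing

**Mathematics Subject Classification (2020)** 65T50 · 15A12 · 11B30 · 11J71

## 1 Introduction

The entries of an $M$-sparse vector with known support are determined by $M$ consecutive Fourier values, but the resulting linear system can be extremely ill-conditioned. Two remedies preserve its Vandermonde structure: one can change the step between the samples, and one can take more samples. This paper asks how much the two remedies can achieve together.

For a set $I$ of $M$ integers, $\theta\in\mathbb R$ and $M'\ge M$, let
$$
\mathbf V_{M'}(\theta,I):=\big(\mathrm e^{-2\pi \mathrm i\,\ell\theta n}\big)_{0\le \ell<M',\ n\in I}.
$$
We call the points $\theta n\in\mathbb R/\mathbb Z$, counted with multiplicity, the *knots*. For $\theta=\sigma/N$ with an integer $\sigma$, the rows of this matrix are taken from the Fourier matrix of order $N$. With $\kappa_2$ denoting the spectral condition number, the best that can be guaranteed for all supports is
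$$
\kappa(M,M'):=\sup_{|I|=M}\ \inf_{\theta\in\mathbb R}\ \kappa_2\big(\mathbf V_{M'}(\theta,I)\big).
$$

These matrices govern the stability of the sparse FFT of Plonka, Wannenwetsch, Cuyt and Lee [16]. For $N=2^J$, they showed that some $\sigma$ separates all knots by at least $M^{-2}$. By Moitra's estimate [14], $\mathcal O(M^2)$ rows then give a bounded condition number. Plonka and von Wulffen [15] found experimentally that far fewer rows work well for random supports.

The minimal distance alone does not decide how many rows are needed. It cannot always be made larger than a constant times $M^{-2}$, but isolated pairs of close knots cost only a factor of order $M^2/M'$. Serious losses come from larger clusters, see [3, 13]. If $M'=M^2/R$, counting close pairs excludes only clusters of more than about $\sqrt R$ knots at the scale $1/M'$.

Our main result, Theorem 2.3, shows that all clusters of more than two knots can be avoided for $R$ as large as $\exp(c\sqrt{\log M})$. Theorem 3.1 shows that this scale, familiar from Behrend's construction of sets without arithmetic progressions, is the correct one. Writing $M^2/M'=R=\exp(t\sqrt{\log M})$, we obtain for large $M$
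$$
\begin{aligned}
cR\le \kappa(M,M')&\le CR &&\text{if } 0\le t\le c,\\
\kappa(M,M')&\ge R^{\exp(ct/\sqrt{\log t})} &&\text{if } t\ge C,
\end{aligned}
$$
with absolute constants $c,C>0$. Hence polynomial conditioning can be guaranteed with $M^2\exp(-(\log M)^{1/2+o(1)})$ rows, and not with fewer.

The upper bound is proved for real $\theta$, and for $\theta=\sigma/N$ with $N\ge M^9$ prime. For $N=2^J$ and integer $\sigma$, we obtain it only for supports in an interval of length $N/(16M^2)$. The lower bounds use supports in $\{0,\dots,M^2-1\}$ and hold for all real $\theta$, so they apply to every length $N\ge M^2$.

Well-distributed dilates were studied by Alon and Peres [1] and by Konyagin, Ruzsa and Schlag [12]. The latter bound the number of knots in arcs of length $1/M$. This corresponds to the maximum load of linear hashing with $M$ bins, see Knudsen [11] and Bakshi et al. [2], and the known upper and lower bounds at that scale are far apart. The lower bounds in [2] come from arithmetic Kakeya sets, for which we refer to [4, 8, 10].

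The closest earlier result for our purposes is due to Tao [17], who determined how fast the sum-difference exponent of a *fixed* three-point pattern approaches $2$ as its height grows. Lemma 2.1 below is a version of his upper bound, and Section 3 develops the idea behind his examples. The main new difficulty is that the pattern formed by three close knots may change with $\theta$ and may have very large height. We rule out large heights by an entropy argument for a multiplicative random walk. To our knowledge, the resulting threshold has not been determined before.

In Section 2, we prove the separation of triples. Section 3 constructs index sets that cluster under every dilation. Section 4 derives the estimates for condition numbers. Section 5 gives consequences for linear hashing and for integer sequences.

Throughout, logarithms are natural, arcs are closed, and $\|x\|$ is the distance from $x$ to the nearest integer. Constants are absolute unless indicated otherwise, and unnumbered constants may change from line to line.

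## 2 Separation of triples of knots

**Idea of the proof** Suppose that three indices $a,b,c$ give close knots for the parameter $\sigma$. The two gaps between these knots have a reduced ratio $v:w$, and we call $u=v+w$ the *height* of the triple. If many parameters have such a triple, then the pair $(a,b)$ carries almost no information about $v$. On the other hand, Lemma 2.2 will show that, for large heights, this pair carries more than half of the information about each of $u$ and $w$. This is incompatible with $v=u-w$. The height is therefore small, so one pattern occurs often, and Lemma 2.1 excludes that.

We recall three facts from additive combinatorics, see [18, Chapters 2 and 6]. Let $X,Y,Z$ be finite nonempty subsets of an abelian group. The inequalities of Ruzsa and Plünnecke give
$$
|Y\pm Z|\,|X|\le |Y+X|\,|X+Z|,\qquad \frac{|X+X+X|}{|X|}\le\Big(\frac{|X+X|}{|X|}\Big)^3. \tag{2.1}
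$$
We use the Balog–Szemerédi–Gowers theorem in the following form. Let $|X|,|Y|\le M$ and $D\ge2$, and suppose that $x+y$ takes at most $M$ values on a set of at least $M^2/D$ pairs in $X\times Y$. Then there are $X'\subset X$ and $Y'\subset Y$ with
$$
|X'|,|Y'|\ge D^{-C}M,\qquad |X'+Y'|\le D^CM. \tag{2.2}
$$

We write $\lambda\cdot X=\{\lambda x:x\in X\}$. The first lemma is a counterpart in $\mathbb Z_N$ of the upper bound in [17, Theorem 1.3(i)]. Its proof combines arguments of Bourgain [4] and Bukh [5].

**Lemma 2.1** *Let $N$ be prime, let $I\subset\mathbb Z_N$ have $M$ elements, and let $v,w$ be positive integers with $u=v+w<N$. Let $G\subset I\times I$ satisfy $|G|\ge M^2/D$, where $D\ge 2$. Assume that $wa+vc\in u\cdot I$ for all $(a,c)\in G$, and that the differences $c-a$ are pairwise distinct on $G$. Then*
$$
\log M\le C_1\log u\,\log D .
$$

*Proof* 1. Regard $\{(wa,vc):(a,c)\in G\}$ as a bipartite graph between $X=w\cdot I$ and $Y=v\cdot I$. The sums along its edges take at most $M$ values. Delete the vertices of $X$ of degree less than $M/(2D)$ and apply (2.2), followed by (2.1). This gives a set $X_1$ of remaining vertices with
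$$
|X_1|\ge D^{-\mathcal O(1)}M,\qquad |X_1+X_1|\le D^{\mathcal O(1)}M.
$$

The number $E$ of edges at $X_1$ is at least $D^{-\mathcal O(1)}M^2$. Delete the vertices of $Y$ with fewer than $E/(2M)$ neighbors in $X_1$, and apply (2.2) again to obtain $X_2\subset X_1$ and $Y_2$. At least $D^{-\mathcal O(1)}M^2$ edges join $X_1$ to $Y_2$, and
$$
|X_1+Y_2|\le \frac{|X_1+X_2|\,|X_2+Y_2|}{|X_2|}\le D^{\mathcal O(1)}M.
$$

2. Put $\rho(\lambda)=|X_1+\lambda\cdot X_1|/|X_1|$ for $\lambda\not\equiv0$. From (2.1), we get
$$
\rho(\lambda\mu)\le\rho(\lambda)\rho(\mu),\qquad 
\rho(\lambda+1)\le\frac{|(X_1+X_1)+\lambda\cdot X_1|}{|X_1|}\le\rho(1)^3\rho(\lambda).
$$
Binary expansion therefore gives $\rho(v),\rho(w)\le D^{\mathcal O(\log u)}$. Two more applications of (2.1) yield
$$
|w\cdot Y_2-v\cdot X_1|\le |X_1+Y_2|\,\rho(v)\rho(w)\le D^{\mathcal O(\log u)}M .
$$
On the edges $(x,y)=(wa,vc)$, the values $wy-vx=vw(c-a)$ are distinct. Thus $D^{-\mathcal O(1)}M^2\le D^{\mathcal O(\log u)}M$, which proves the claim. □

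We denote Shannon entropy by $\mathbb H$. All random variables take finitely many values. Besides the chain rule, we need Gibbs' inequality
$$
\mathbb H(m)+\mathbb E\,\varphi(m)\le\log\sum_r \mathrm e^{\varphi(r)}, \tag{2.3}
$$
where the sum runs over a set containing the range of the random variable $m$.

The next lemma concerns a random step that multiplies by a fraction and stays in a set of size $M$. It says that the numerator cannot be nearly uniform when viewed from both ends of the step. The first part of the proof uses the entropy increments of a random walk, as in [9].

**Lemma 2.2** *Let $M$ be sufficiently large, let $N\ge M^9$ be prime, and let $H$ be an integer with $2\le H\le 2M^{4/3}$. Put $h=\log H$. Let $z$ be a random variable and $x_0,x_1$ random nonzero elements of $\mathbb Z_N$ such that*

- *$(z,x_0)$ and $(z,x_1)$ have the same distribution;*
- *given $z$, the variable $x_0$ takes at most $M$ values;*
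- *$x_1/x_0=\pm n/d$ in $\mathbb Z_N$, with random coprime integers $1\le n,d\le H$.*

*If $\mathbb H(n\mid z,x_1)\ge h-\eta$ for some $\eta\ge(\log M)^{1/3}$, then*
$$
\mathbb H(n\mid z,x_0)\le \tfrac5{12}h+C\eta .
$$

*Proof* 1. Let $\ell_0=\lceil 3\log M/h\rceil$. Then $H^{\ell_0}\le 2M^{13/3}$, and hence $2H^{2\ell_0}<N$. A positive fraction with numerator and denominator at most $H^{\ell_0}$ is therefore determined by its residue modulo $N$, even if that residue is known only up to sign. In particular, $n$ and $d$ are functions of $(x_0,x_1)$.

Conditionally on $z$, extend $x_0,x_1$ to a stationary Markov chain $x_0,x_1,x_2,\dots$. Write $x_i/x_{i-1}=\pm n_i/d_i$ as above, so that $n_1=n$. The numbers $h_\ell=\mathbb H(x_\ell\mid z,x_0)$ satisfy $h_0=0$ and $h_{\ell_0}\le\log M$. We can thus fix $\ell\in\{1,\dots,\ell_0\}$ with $h_\ell-h_{\ell-1}\le h/3$.

By the Markov property and stationarity, $\mathbb H(x_\ell\mid z,x_0,x_1)=h_{\ell-1}$. So $h_\ell-h_{\ell-1}$ is the mutual information of $x_1$ and $x_\ell$ given $(z,x_0)$. Since $n$ is a function of $(x_0,x_1)$, it follows that
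$$
\mathbb H(n\mid z,x_0)\le \frac h3+\mathbb H(n\mid z,x_0,x_\ell). \tag{2.4}
$$

2. Put $y=(\log M)^{13}$, and let $\mathcal P$ be the set of primes that are at most $y$ or divide $d_2\cdots d_\ell$. This set is determined by $x_1,\dots,x_\ell$ and has at most $2y$ elements. Let $s(m)$ be the largest divisor of $m$ composed of primes in $\mathcal P$, and write $n=s(n)f$.

No prime factor of $f$ divides $d_1\cdots d_\ell$. Hence $f$ divides the numerator $P$ of the reduced form of
$$
\frac{n_1\cdots n_\ell}{d_1\cdots d_\ell}.
$$
By step 1, $P$ is determined by $(x_0,x_\ell)$. It has at most $7\log M$ distinct prime factors, and $f$ is a product of at most $h/\log y$ of them, with repetitions allowed. For large $M$, we obtain
$$
\mathbb H(f\mid x_0,x_\ell)\le \frac{h}{\log y}\log(1+7\log M)\le\frac h{12}. \tag{2.5}
$$

3. It remains to bound the entropy of $s(n)$. Let $\beta=1/40$. For each possible set $\mathcal P$, summing over the integers $r$ composed of primes in $\mathcal P$ gives
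$$
\sum_{m\le H}s(m)^\beta\le\sum_r r^\beta\frac Hr=H\prod_{p\in\mathcal P}\big(1-p^{\beta-1}\big)^{-1}\le H\mathrm e^{Cy^\beta}\le H\mathrm e^{C\eta}.
$$
Here we used $\sum_{p\in\mathcal P}p^{\beta-1}\le\sum_{j\le 2y}j^{\beta-1}$ and $13/40<1/3$.

The Markov property gives $\mathbb H(n\mid z,x_1,\dots,x_\ell)=\mathbb H(n\mid z,x_1)\ge h-\eta$. Apply (2.3) with $\varphi(m)=\beta\log s(m)$, conditionally on $(z,x_1,\dots,x_\ell)$, and average. We find
$$
h-\eta+\beta\,\mathbb E\log s(n)\le h+C\eta,
$$
so $\mathbb E\log s(n)=\mathcal O(\eta)$. Now (2.3), applied to the positive integer $s(n)$ with $\varphi(r)=-2\log r$, shows that
$$
\mathbb H(s(n))\le 2\,\mathbb E\log s(n)+\log(\pi^2/6)=\mathcal O(\eta).
$$
Since $n=s(n)f$, the assertion follows from (2.4) and (2.5). □

We can now prove the main result.

**Theorem 2.3** *There are absolute constants $\gamma>0$ and $M_0$ such that the following holds for $M\ge M_0$ and $K=\exp(\gamma\sqrt{\log M})$.*

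(i) *Let $N\ge M^9$ be prime and let $I\subset\mathbb Z_N$ have $M$ elements. There are at most $N/K$ parameters $\sigma\in\{1,\dots,N-1\}$ for which three of the knots $\sigma n/N$, $n\in I$, lie in an arc of length $K/M^2$.*

(ii) *Let $I$ be any set of $M$ integers. The set of $\theta\in[0,1)$ for which three of the knots $\theta n$, $n\in I$, lie in an arc of length $K/M^2$ has measure at most $1/K$.*

*Proof* We fix $\gamma$ in step 3 and take $M$ sufficiently large in terms of $\gamma$. Put $L=KN/M^2$ and suppose that (i) fails. For each of the more than $N/K$ exceptional parameters $\sigma$, choose distinct $a,b,c\in I$ with
$$
\sigma(b-a)\equiv gv,\qquad \sigma(c-b)\equiv gw\pmod N, \tag{2.6}
$$
where $g,v,w$ are positive integers, $\gcd(v,w)=1$, and $gu\le L$ for $u=v+w$.

1. *Reduction to a dyadic range of heights.* Fix an ordered triple $(a,b,c)$ and suppose that it was chosen for $r$ parameters. These give $r$ distinct points $(gv,gw)$ of the lattice
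$$
\{(x,y)\in\mathbb Z^2:\ (c-b)x\equiv(b-a)y \pmod N\},
$$
which has index $N$. The points lie in the triangle $x,y\ge0$, $x+y\le L$.

If they lie on one line through the origin, they share the pair $(v,w)$, and $r\le L/u$. Otherwise $r\ge2$, and a triangulation of these points together with the origin has at least $r-1$ triangles, each of area at least $N/2$. In that case $r\le 2L^2/N$. The number of parameters with $u>M^{4/3}$ is therefore at most
$$
M^3\Big(\frac{2L^2}N+\frac L{M^{4/3}}\Big)=N\Big(\frac{2K^2}M+\frac K{M^{1/3}}\Big)\le\frac N{2K}.
$$
The remaining heights fall into $\mathcal O(\log M)$ dyadic ranges. Hence there are an integer $H$ with $2\le H\le 2M^{4/3}$ and a set $\Sigma$ of at least $N/K^2$ parameters for which $H/2<u\le H$.

2. *The height is at most a fixed power of $K$.* Choose $\sigma$ uniformly from $\Sigma$, and put $h=\log H$ and $\eta=4\log K$. By (2.6), $\sigma$ is determined by $(a,b,g,v)$. Since $g\le 2L/H$,
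$$
\log N-2\log K\le\mathbb H(\sigma)\le 2\log M+\log(2L/H)+\mathbb H(v\mid a,b).
$$
Thus $\mathbb H(v\mid a,b)\ge h-\eta$. The same argument gives this bound for $\mathbb H(w\mid b,c)$ and $\mathbb H(u\mid a,c)$.

Assign the positions $0,v,u$ to $a,b,c$. Let $(p_0,p_1,p_2)$ be a uniformly random ordering of $a,b,c$, and let $r_{ij}$ be the distance between the positions of $p_i$ and $p_j$. The three numbers $r_{ij}$ are pairwise coprime and at most $H$. Conditioning on the ordering cannot increase entropy, so
$$
\mathbb H(r_{ij}\mid p_i,p_j)\ge h-\eta\qquad(i\ne j). \tag{2.7}
$$
The number $r_{01}$ is either $r_{02}+r_{12}$ or $|r_{02}-r_{12}|$. Using the symmetry between $p_0$ and $p_1$, we get
$$
h-\eta\le\mathbb H(r_{01}\mid p_0,p_1)\le 2\,\mathbb H(r_{02}\mid p_0,p_1)+\log2. \tag{2.8}
$$

By (2.6), we have $(p_2-p_0)/(p_1-p_0)=\pm r_{02}/r_{01}$ in $\mathbb Z_N$. In view of (2.7), Lemma 2.2 applies with
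$$
z=p_0,\qquad x_0=p_1-p_0,\qquad x_1=p_2-p_0,\qquad n=r_{02},\qquad d=r_{01}.
$$
It bounds the right-hand side of (2.8) by $5h/6+\mathcal O(\eta)$. Therefore $h=\mathcal O(\eta)$. That is, $H\le K^B$ with a constant $B$ that does not depend on $\gamma$.

3. *One pattern occurs too often.* Some pair $(v,w)$ occurs for at least $N/(K^2H^2)$ parameters in $\Sigma$. Among these, a given value of $c-a$ occurs at most $L$ times, because $\sigma(c-a)\equiv gu$ and $g\le L$. There are thus at least
$$
\frac N{K^2H^2L}\ge\frac{M^2}{K^{3+2B}}
$$
distinct differences $c-a$. Let $G$ contain one of the chosen pairs $(a,c)$ for each of them. Equation (2.6) implies $wa+vc=ub$ in $\mathbb Z_N$. Lemma 2.1 now gives
$$
\log M\le C_1B(3+2B)(\log K)^2=C_1B(3+2B)\gamma^2\log M .
$$
This is false for a sufficiently small absolute constant $\gamma$, and (i) follows.

4. *Real dilations.* The set in (ii) is a finite union of intervals. Its measure is the limit, over primes $N\to\infty$, of the proportion of points $\sigma/N$ that it contains. Hence (i) implies (ii). □

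## 3 Index sets that cluster under every dilation

To show that Theorem 2.3 is optimal, we construct a small set that contains a copy of one fixed pattern at almost $M^2$ different scales. Dirichlet's approximation theorem then supplies, for every $\theta$, a scale at which the copy collapses modulo one.

Sets containing arithmetic progressions with many differences are used for hashing lower bounds in [2]. Progressions cannot reach the exponent $2$, by the results of [4, 10], so we use patterns of large height, as in [17]. A factorization of polynomials provides $2^A$ points in the pattern at a cost nearly linear in $A$ in the exponent.

**Theorem 3.1** *Let $A\ge1$ and $M\ge 2^A$ be integers. There is a set $I\subset\{0,\dots,M^2-1\}$ with $M$ elements such that, for every $\theta\in\mathbb R$, some arc of length at most*
$$
M^{-2}\exp\Big(26A\sqrt{\log(A+1)\log M}\Big)
$$
*contains $2^A$ of the knots $\theta n$, $n\in I$.*

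*Proof* 1. *Parameters.* Put $\lambda=\sqrt{\log(A+1)\log M}$. If $A\lambda>\frac1{10}\log M$, the stated length exceeds one and there is nothing to prove. Otherwise $A\log(A+1)\le\lambda/10$. Let $U=(A+1)!$ and $b=\lceil \mathrm e^\lambda\rceil$. Then
$$
\log(2U)\le 2A\log(A+1),\qquad b>2U,\qquad \lambda\le\log b\le2\lambda .
$$
Let $m$ be the largest integer with
$$
2^A(2Ub)^{m+A}\le M. \tag{3.1}
$$
Since $2^A(2Ub)^{1+A}\le b^{5A}\le M$, we have $1\le m\le(\log M)/\lambda$.

2. *The index set.* For a polynomial $f$, write $f^*(x)=f(-x)$. For $S\subset\{1,\dots,A\}$, define
$$
Q(x)=\prod_{j=1}^A(j+x),\qquad q_S(x)=\prod_{j\in S}(j+x),\qquad P_S=q_S^*\,\frac Q{q_S}.
$$
In each of these integer polynomials, the moduli of the coefficients sum to at most $U$. Let $\mathcal Z$ be the set of polynomials of degree less than $2m$ with coefficients in $\{0,\dots,b-1\}$, and put
$$
I_0=\{P_S(b)z(b)+Q(b)z(-b):\ S\subset\{1,\dots,A\},\ z\in\mathcal Z\}.
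$$

The size of $I_0$ is controlled by the identity
$$
P_Sz+Qz^*=\frac Q{q_S}\,\big(q_S^*z+q_Sz^*\big).
$$
The last factor is twice the even part of $q_S^*z$. This even part has at most $m+A$ coefficients, each of modulus at most $U(b-1)$. Hence $|I_0|\le 2^A(2Ub)^{m+A}\le M$.

Moreover, $|P_S(b)|,|Q(b)|\le(2b)^A$ and $|z(\pm b)|<b^{2m}$. So $I_0$ has diameter less than $4(2b)^Ab^{2m}\le M^2$. Translate $I_0$ into $\{0,\dots,M^2-1\}$ and add arbitrary elements of this range to obtain a set $I$ of size $M$. A translation only rotates the knots, so it suffices to find a cluster for $I_0$.

3. *The cluster.* The polynomials $P_S$ are distinct, since they have different zeros. The coefficients of their differences have modulus at most $2U<b$, so the integers $P_S(b)$ are distinct as well.

Given $\theta$, Dirichlet's theorem provides an integer $1\le d<b^{2m}$ with $\|d\theta\|\le b^{-2m}$. Write $d=z(b)$ with $z\in\mathcal Z$. The $2^A$ elements $P_S(b)d+Q(b)z(-b)$ of $I_0$ are distinct, and their knots lie in an arc of length $\delta=2(2b)^Ab^{-2m}$ centered at $\theta Q(b)z(-b)$.

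By the maximality of $m$ in (3.1),
$$
M^2\delta\le 2(2b)^A\,4^A(2Ub)^{2A+2}(2U)^{2m}\le b^{11A}(2U)^{2m}.
$$
The logarithm of the right-hand side is at most
$$
22A\lambda+4A\log(A+1)\,\frac{\log M}{\lambda}=26A\lambda. \qquad\square
$$

For fixed $A$, the length in Theorem 3.1 is $M^{-2}\exp(\mathcal O_A(\sqrt{\log M}))$. Thus only the constant in the exponent of the arc length in Theorem 2.3 can be improved, even if one chooses the best parameter and tolerates clusters of any fixed size.

## 4 The number of rows needed for stable reconstruction

Two estimates connect the position of the knots with the condition number. Results of this kind are known, see [3, 7, 13]. We include proofs of the forms that we need, with constants independent of $M$. In both lemmas, $\mathbf V=\mathbf V_{M'}(\theta,I)$.

**Lemma 4.1** *If $k\ge2$ knots lie in an arc of length $\delta>0$, then $\kappa_2(\mathbf V)\ge\frac12(\pi M'\delta)^{-(k-1)}$.*

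*Proof* Write these knots as $\xi+\varepsilon_j$ with $|\varepsilon_j|\le\delta/2$. Choose a unit vector $\mathbf y$ supported on them with $\sum_jy_j\varepsilon_j^r=0$ for $r=0,\dots,k-2$. By Taylor's formula, every entry of $\mathbf{Vy}$ has modulus at most
$$
\frac{\sqrt k}{(k-1)!}(\pi M'\delta)^{k-1}\le2(\pi M'\delta)^{k-1}.
$$
Every column of $\mathbf V$ has norm $\sqrt{M'}$, and the claim follows. □

**Lemma 4.2** *Let $0<\delta\le1/2$. Assume that no arc of length $\delta$ contains three knots, and that any two knots have distance at least $\Delta>0$. If $M'\delta\ge C_2$, then*
$$
\kappa_2(\mathbf V)\le C\max\{1,(M'\Delta)^{-1}\}.
$$

*Proof* 1. Each knot has at most one other knot within distance $\delta/2$. The knots $\xi_j$ therefore split into groups of one or two, and the short arcs spanned by different groups are more than $\delta/2$ apart.

For an integer $m\ge2$, consider the normalized Fejér kernel
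$$
F(x)=\Big(\frac{\sin\pi mx}{m\sin\pi x}\Big)^2
$$
and the quadratic form
$$
\Phi_m(\mathbf y)=\frac1m\sum_{|\ell|<m}\Big(1-\frac{|\ell|}m\Big)\Big|\sum_jy_j\mathrm e^{-2\pi\mathrm i\ell\xi_j}\Big|^2=\sum_{i,j}y_i\overline{y_j}\,F(\xi_i-\xi_j).
$$
We use the elementary bounds $1-F(x)\ge c\min\{1,m\|x\|\}^2$ and
$$
|F^{(r)}(x)|\le Cm^r(m\|x\|)^{-2}\qquad(r=0,1,2,\quad m\|x\|\ge1). \tag{4.1}
$$

2. A group with knots $\xi,\xi+\tau$ and coefficients $y,y'$ contributes
$$
E=F(\tau)|y+y'|^2+(1-F(\tau))(|y|^2+|y'|^2)
$$
to $\Phi_m$. With $\mu=\min\{1,m\tau\}$, this gives
$$
\max\Big\{\tfrac12|y+y'|^2,\ c\mu^2(|y|^2+|y'|^2)\Big\}\le E\le2(|y|^2+|y'|^2). \tag{4.2}
$$
A single knot contributes $E=|y|^2$, and for it we put $y'=0$ below.

Now take two groups at distance $D$, and assume $m\delta\ge2$. For each of them, write
$$
y\,\phi(\xi)+y'\phi(\xi+\tau)=(y+y')\phi(\xi)+y'\big(\phi(\xi+\tau)-\phi(\xi)\big).
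$$
Estimate a difference by the mean value theorem if $m\tau\le1$, and by the triangle inequality otherwise. By (4.1) and (4.2), the mixed terms of the two groups have a sum of modulus at most $C(mD)^{-2}\sqrt{EE'}$.

For a fixed group, the sum of $(mD)^{-2}$ over all other groups is $\mathcal O((m\delta)^{-2})$. If $m\delta$ exceeds a sufficiently large constant, all mixed terms together have modulus at most $\frac12\sum E$. Hence
$$
c\min\{1,m\Delta\}^2\|\mathbf y\|_2^2\le\Phi_m(\mathbf y)\le3\|\mathbf y\|_2^2. \tag{4.3}
$$

3. Taking $m=2M'$ in (4.3) gives $\|\mathbf{Vy}\|_2^2\le12M'\|\mathbf y\|_2^2$. Next take $m=\lceil M'/2\rceil$ and shift the row index by $m-1$, which only changes the phases of the $y_j$. This gives
$$
\|\mathbf{Vy}\|_2^2\ge cM'\min\{1,M'\Delta\}^2\|\mathbf y\|_2^2.
$$
The two inequalities prove the lemma. □

**Theorem 4.3** *Let $M$ be sufficiently large and $M\le M'\le M^2$. Write $R=M^2/M'=\exp(t\sqrt{\log M})$.*

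(i) *Let $t\le\gamma/2$. For every set $I$ of $M$ integers,*
$$
\kappa_2(\mathbf V_{M'}(\theta,I))\le CR
$$
*holds on a set of $\theta\in[0,1)$ of measure at least $1/2$. If $N\ge M^9$ is prime and $I\subset\{0,\dots,N-1\}$, it also holds for at least half of the values $\theta=\sigma/N$, $1\le\sigma<N$.*

(ii) *There is an $M$-element set $I\subset\{0,\dots,M^2-1\}$ with $\kappa_2(\mathbf V_{M'}(\theta,I))\ge cR$ for all real $\theta$.*

(iii) *If $t\ge C_3$, there is an $M$-element set $I\subset\{0,\dots,M^2-1\}$ with*
$$
\kappa_2(\mathbf V_{M'}(\theta,I))\ge R^{\exp(ct/\sqrt{\log t})}\qquad\text{for all real }\theta .
$$

*Proof* (i) Put $\Delta=1/(4M^2)$. Two given indices have knots at distance less than $\Delta$ on a set of $\theta$ of measure $2\Delta$, or for at most $2\Delta N$ nonzero parameters $\sigma$. Summing over all pairs excludes measure at most $1/4$, or at most $N/4$ parameters.

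By Theorem 2.3, at least half of the parameters therefore satisfy both separation assumptions of Lemma 4.2 with $\delta=K/M^2$. Since $M'\delta=K/R\ge\sqrt K\ge C_2$ and $(M'\Delta)^{-1}=4R$, the lemma applies.

(ii) Let $m=\lfloor M/2\rfloor$, and let $I$ contain $\{0,1,\dots,m-1\}\cup\{m,2m,\dots,m^2\}$. Every integer from $1$ to $m^2$ is a difference of two elements of $I$. By Dirichlet's theorem, two knots always have distance at most $m^{-2}$. Now use Lemma 4.1 with $k=2$.

(iii) Let $A=\lfloor t/(52\sqrt{\log t})\rfloor$. If $C_3$ is large, then $2\le A\le t-1$. Also $2^A\le M$, because $t\le\sqrt{\log M}$. Theorem 3.1 gives a set for which $2^A$ knots always lie in an arc of length $\delta=\sqrt R/M^2$. Since $\pi M'\delta=\pi R^{-1/2}\le R^{-1/3}$, Lemma 4.1 yields
$$
\kappa_2(\mathbf V_{M'}(\theta,I))\ge\tfrac12R^{(2^A-1)/3}\ge R^{2^A/8}.
$$
This proves the assertion. □

**Corollary 4.4** *Fix $\beta>0$, and let $M^*$ be the least $M'\ge M$ with $\kappa(M,M')\le M^\beta$. For $M$ sufficiently large in terms of $\beta$,*
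$$
c\sqrt{\log M}\ \le\ \log\frac{M^2}{M^*}\ \le\ C\sqrt{\log M}\,\log\log M\,\sqrt{\log\log\log M}.
$$
*The same bounds hold if, for a prime $N\ge M^9$, the supports are restricted to $\{0,\dots,N-1\}$ and the dilations to $\theta=\sigma/N$ with integer $\sigma$.*

*Proof* For the first inequality, use Theorem 4.3(i) with $M'=\lceil M^2\exp(-\frac\gamma2\sqrt{\log M})\rceil$. For the second, let $t\ge C\log\log M\sqrt{\log\log\log M}$ with $C$ sufficiently large. The exponent of $R$ in Theorem 4.3(iii) is then at least $(\log M)^2$, so the condition number exceeds $M^\beta$. □

*Remark 4.5* 1. For prime $N\ge M^9$, a parameter as in Theorem 4.3(i) is easy to find and to certify. Draw $\sigma$ at random, sort the knots, and check the distances to the next and the second next knot against $1/(4M^2)$ and $K/M^2$. One trial takes $\mathcal O(M\log M)$ arithmetic operations and comparisons, and the expected number of trials is at most two.

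2. Let $N$ be arbitrary, for example $N=2^J$, and let $I$ lie in an interval of length $N/(16M^2)$. Round a real parameter from the proof of Theorem 4.3(i) to the nearest fraction $\sigma/N$. Up to a common rotation, each knot moves by at most $1/(32M^2)$. Lemma 4.2 still applies with $\delta$ and $\Delta$ halved. Hence, for $t\le\gamma/2$, some integer $\sigma$ gives a condition number $\mathcal O(R)$.

3. Parts (ii) and (iii) cover the matrices of [15, 16] at every level with $2^j\ge M^2$. In particular, no rule for choosing $\sigma$ can guarantee polynomial conditioning there with $M^{2-\varepsilon}$ rows, for any fixed $\varepsilon>0$. This restriction concerns rows in one arithmetic progression, and says nothing about other sampling sets.

## 5 Further consequences

We first consider the hash functions of Carter and Wegman [6],
$$
n\mapsto\big((\sigma n+\tau)\bmod N\big)\bmod B,\qquad 1\le\sigma<N,\quad 0\le\tau<N,
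$$
with $N$ prime. Let $B_k(M,N)$ be the least number $B$ of bins such that every set of $M$ keys in $\mathbb Z_N$ admits a function of this form with at most $k$ keys in each bin. For fixed $k$, a fully random function achieves this load with constant probability using $\mathcal O(M^{1+1/k})$ bins.

**Corollary 5.1** *Fix $k\ge2$. For $M$ sufficiently large and every prime $N\ge M^9$,*
$$
M^2\exp\big(-C_k\sqrt{\log M}\big)\le B_k(M,N)\le M^2\exp\big(-c\sqrt{\log M}\big),
$$
*where $C_k$ depends only on $k$.*

*Proof* Let $B<N$ and $\sigma'=\sigma B^{-1}\bmod N$. For the keys in one bin, the residues $\sigma'n$ lie in an interval of length at most $N/B$ modulo $N$. Their knots $\sigma'n/N$ thus lie in an arc of length $1/B$. Theorem 2.3(i) with $B=\lceil M^2/K\rceil$ gives the upper bound.

Conversely, suppose that the knots $\sigma'n/N$ of some keys lie in an arc of length $1/(2B)$. For these keys, $\sigma n+\tau\equiv e+Bi \pmod N$ with a fixed $0\le e<N$ and $0\le Bi\le N/2$. They therefore occupy at most two bins. Theorem 3.1 with $2^A>2k$ gives the lower bound. □

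The exceptional sets in Theorem 2.3 are small enough to treat all $M$ at once.

**Corollary 5.2** *Let $n_1,n_2,\dots$ be distinct integers. For almost every $\theta$ and all $M\ge M_0(\theta)$, no arc of length $M^{-2}\exp(c\sqrt{\log M})$ contains three of the points $\theta n_1,\dots,\theta n_M$ modulo one.*

*Conversely, for every $k$ there is an increasing integer sequence such that, for all $\theta$ and all large $M$, some arc of length $M^{-2}\exp(C_k\sqrt{\log M})$ contains $k$ of these points.*

*Proof* Apply Theorem 2.3(ii) to the first $2^j$ terms. The measures $\exp(-\gamma\sqrt{j\log2})$ are summable, so the Borel–Cantelli lemma proves the first assertion along powers of two. For general $M$, pass to the next power of two and decrease $c$.

For the second assertion, fix $A$ with $2^A\ge k$, and concatenate suitable translates of the sets from Theorem 3.1 of sizes $2^j$, $j\ge A$. For large $M$, the first $M$ terms contain a complete block of size at least $M/4$. □

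Two questions remain open. The first is whether Theorem 2.3(i) holds for $N=2^J$ with unrestricted supports, or for primes between $M^2$ and $M^9$. Our proof needs the residue of a product of several fractions to determine that product, and this fails in both cases. The second is the dependence on the cluster size. A version of Theorem 2.3 whose constant grows with that size, as it does in Theorem 3.1, would narrow the gap of iterated logarithms in Corollary 4.4.

## References

1. Alon, N., Peres, Y.: Uniform dilations. Geom. Funct. Anal. **2**, 1–28 (1992)
2. Bakshi, A., Conway, A., Komlós, H., Kuszmaul, W., Westover, A.: Lower bounds for linear hashing via arithmetic Kakeya. Preprint, arXiv:2608.24866 (2026)
3. Batenkov, D., Demanet, L., Goldman, G., Yomdin, Y.: Conditioning of partial nonuniform Fourier matrices with clustered nodes. SIAM J. Matrix Anal. Appl. **41**, 199–220 (2020)
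4. Bourgain, J.: On the dimension of Kakeya sets and related maximal inequalities. Geom. Funct. Anal. **9**, 256–282 (1999)
5. Bukh, B.: Sums of dilates. Combin. Probab. Comput. **17**, 627–639 (2008)
6. Carter, J.L., Wegman, M.N.: Universal classes of hash functions. J. Comput. System Sci. **18**, 143–154 (1979)
7. Diederichs, B.: Well-posedness of sparse frequency estimation. Preprint, arXiv:1905.08005 (2019)
8. Green, B., Ruzsa, I.Z.: On the arithmetic Kakeya conjecture of Katz and Tao. Period. Math. Hungar. **78**, 135–151 (2019)
9. Kaimanovich, V.A., Vershik, A.M.: Random walks on discrete groups: boundary and entropy. Ann. Probab. **11**, 457–490 (1983)
10. Katz, N.H., Tao, T.: Bounds on arithmetic projections, and applications to the Kakeya conjecture. Math. Res. Lett. **6**, 625–630 (1999)
11. Knudsen, M.B.T.: Linear hashing is awesome. arXiv:1706.02783 (2017)
12. Konyagin, S.V., Ruzsa, I.Z., Schlag, W.: On uniformly distributed dilates of finite integer sequences. J. Number Theory **82**, 165–187 (2000)
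13. Kunis, S., Nagel, D.: On the condition number of Vandermonde matrices with pairs of nearly-colliding nodes. Numer. Algorithms **87**, 473–496 (2021)
14. Moitra, A.: Super-resolution, extremal functions and the condition number of Vandermonde matrices. In: Proc. 47th ACM Symposium on Theory of Computing, pp. 821–830 (2015)
15. Plonka, G., von Wulffen, T.: Deterministic sparse sublinear FFT with improved numerical stability. arXiv:2004.11097 (2021)
16. Plonka, G., Wannenwetsch, K., Cuyt, A., Lee, W.-s.: Deterministic sparse FFT for $M$-sparse vectors. Numer. Algorithms **78**, 133–159 (2018)
17. Tao, T.: Sum-difference exponents for boundedly many slopes, and rational complexity. Preprint, arXiv:2511.15135 (2025)
18. Tao, T., Vu, V.H.: Additive Combinatorics. Cambridge University Press, Cambridge (2006)
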